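# Whose Utilization Rate? When a Driver Pay Floor Also Helps Ride-Hailing Passengers

Claude

*Autonomous unpublished manuscript*

## Abstract

New York's pay standard for ride-hailing drivers divides a per-trip rate by a utilization rate. Li, Tavafoghi, Poolla and Varaiya showed that, under monopoly, a floor slightly above the market wage helps both drivers and passengers. We ask whether it matters *whose* utilization rate is used when platforms compete. Our model has $n$ identical platforms that choose rides and fleets, passenger reservation costs with a nondecreasing hazard rate, driver supply with constant elasticity $\varepsilon$, and a power law for pickup time. For symmetric equilibria we obtain an exact test that does not involve the demand curve. Under the square root law, starting from a profitable unregulated market with utilization $u$, some level of the floor raises ridership if and only if
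$$\ell\,(2+\varepsilon)<\frac{2+u}{1-u}.$$
Here $\ell=0$ if the formula uses each company's own rate, $\ell=n-1$ if it uses the industry's rate, and $\ell=n$ if it uses a fixed rate. When drivers are abundant, the industry rate makes every platform keep the idle fleet that a monopolist would keep for the whole market. Free entry into a large market then leaves passengers with the monopoly price, while company rates give them the competitive price.

## 1. Introduction

The pay standard that New York adopted in 2018 for transportation network companies (TNCs) is a minimum payment per trip [1, 2]:
$$\text{Driver pay per trip}\ \ge\ \frac{\text{Time and distance standard}}{\text{Utilization rate}}. \tag{1}$$
The denominator compensates drivers for idle time. With one platform, (1) amounts to a floor on hourly earnings. Li et al. [3] proved a "cheap-lunch theorem" for this case: as the floor begins to bind, the platform hires more drivers and serves more passengers at lower total cost.

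With several platforms, the regulator must decide whose utilization goes in the denominator. As [3] reports, Lyft objected that company-specific rates favor Uber, whose size makes high utilization easier to reach. The obvious remedies are to give all companies the industry's rate, or one fixed rate. A monopoly model cannot even distinguish the industry's rate from the company's.

This paper determines what these remedies do to the cheap lunch. We study identical platforms that compete in quantities, under Assumption 1 below. The main results are these.

- **There is an exact test for a cheap lunch** (Theorem 1). It involves the formula, the number of platforms, the supply and pickup-time elasticities, and utilization before regulation. If a profitable market passes, every floor slightly above the binding level has a symmetric equilibrium with higher wages and more rides. If it fails, no floor of any size has a symmetric equilibrium with more rides.
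- **Company rates are best for passengers at any given wage** (Theorem 2). The comparison covers symmetric equilibria, with the number of platforms fixed, of all formulas that blend company, industry and fixed rates geometrically.
- **The industry rate turns competition into idle time** (Theorem 3, Corollary 1). With abundant drivers, it removes the advantage of size that Lyft complained about. It does so by making each platform keep a monopolist's idle fleet. In a large market, free entry brings ridership back to the monopoly level.

**Related Work:** The closest papers are [3] and Asadpour, Lobel and van Ryzin [4], who identify when a utilization-based floor is incompatible with free entry of drivers. Hourly floors are studied with congestion in [5], with platform competition in [6], and with lockouts by simulation in [7]. Pay for idle time is analyzed in [8]. Bryan and Gans [9] model competition in idle supply, and Rosaia [10] measures the cost of duplicated networks in New York. To our knowledge, none of these works asks how the effect of the floor depends on whose utilization enters (1).

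Several ingredients are classical. The benefit of a wage floor under monopsony goes back to Robinson [11]. The industry rate is a form of average cost sharing [12]. Douglas and Miller [13] showed how regulated airlines dissipate rents in empty seats, although there the fare is fixed by law and here it is free. Our notion of free entry follows [14], and the logarithmic change of variables in the proofs comes from geometric programming [15].

## 2. TNC Environment

The market has a regulator, $n\ge1$ platforms, passengers and drivers. The unit of time is the mean trip duration, so a platform serving $\lambda_i$ rides per unit time has $\lambda_i$ busy vehicles. It also has $I_i$ idle vehicles, for a fleet of $N_i=\lambda_i+I_i$. Write
$$\Lambda=\sum_i\lambda_i,\qquad N=\sum_iN_i,\qquad u_i=\frac{\lambda_i}{N_i},\qquad U=\frac{\Lambda}{N}.$$

The regulator requires platform $i$ to pay, for each trip, at least
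$$p_0\,u_i^{-a}\,U^{-b},\qquad a,b\ge0,\quad a+b\le1. \tag{2}$$
We call $(a,b)$ the *formula* and $p_0>0$ its *level*. The formula will matter through the number
$$\ell=n(1-a)-b.$$

| Rule | $(a,b)$ | $\ell$ |
|---|---|---|
| Company | $(1,0)$ | $0$ |
| Industry | $(0,1)$ | $n-1$ |
| Fixed-rate | $(0,0)$ | $n$ |

When all platforms have the same utilization, the company and industry rules both guarantee a wage of $p_0$ per unit time.

Section 3 presents the model and Section 4 the unregulated market. Section 5 gives the test and the ranking of formulas. Section 6 solves the industry rule with abundant drivers. Proofs are in the appendix.

## 3. Market Equilibrium Model

### 3.1 Passenger and Driver Incentives

As in [3], a passenger's total cost is the fare plus a waiting cost $T(I_i)$, which depends on the idle fleet of her platform. Potential passengers arrive at rate $\lambda_0$, and their reservation costs have distribution $F_p$. To attract $\Lambda$ rides in all, each active platform must offer the total cost
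$$P(\Lambda)=F_p^{-1}(1-\Lambda/\lambda_0).$$
Drivers join in order of reservation wage. When $N$ are employed, each platform must pay at least the marginal reservation wage $W(N)$.

**Assumption 1.**

1. $T(I)=\alpha MI^{-\gamma}$, with $\alpha M>0$ and $0<\gamma\le1$.
2. $P$ is $C^2$ on $(0,\lambda_0)$, with $P'<0$ and $P(\Lambda)\to0$ as $\Lambda\to\lambda_0$. The function $D(\Lambda)=-\Lambda P'(\Lambda)$ is nondecreasing.
3. $W(N)=(N/N_0)^{1/\varepsilon}$, with $N_0,\varepsilon>0$.

This assumption holds throughout. Since $1/D$ is the hazard rate of $F_p$, part 2 says that the hazard rate is nondecreasing. Equivalently, $P$ is concave in $\log\Lambda$. The numerical model of [3] has $\gamma=1/2$, uniform $F_p$ and, in its operating range, $\varepsilon=1$.

### 3.2 Platform Competition

Platforms simultaneously choose $\lambda_i,I_i>0$, subject to $\Lambda<\lambda_0$, or shut down and earn zero. Platform $i$ charges the fare $P(\Lambda)-T(I_i)$. It must meet both the market wage and the formula, so its profit is $\min\{\pi_i^0,\pi_i^1\}$, where
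$$
\begin{aligned}
\pi_i^0&=\lambda_i\,[P(\Lambda)-T(I_i)]-W(N)N_i,\\
\pi_i^1&=\lambda_i\,[P(\Lambda)-T(I_i)]-p_0\lambda_iu_i^{-a}U^{-b}.
\end{aligned}\tag{3}
$$
Without regulation its profit is $\pi_i^0$. If $\pi_i^1<\pi_i^0$, the platform pays above the market wage and turns willing drivers away. We call this a *lockout*.

An *equilibrium* is a pure Nash equilibrium in which all $n$ platforms are active. It is *symmetric* if they make the same choice.

**Remark 1.** For $n=1$ and $a+b=1$, this is the wage-floor problem of [3]. For $n\ge2$ it differs from the price-setting duopoly sketched there, because platforms choose quantities and prices adjust, as in [16]. We also use current utilization, whereas a regulator measures it with a lag.

## 4. TNC decisions in absence of regulation

Suppose every platform chooses $(\lambda_i,I_i)=(q,I)$. Put
$$v=q+I,\qquad u=\frac qv,\qquad r=\frac qI,\qquad \psi=\frac1{n\varepsilon},$$
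and abbreviate $T=T(I)$ and $W=W(nv)$. Define
$$R(q)=P(nq)-\frac{D(nq)}n,\qquad s=\gamma rT,\qquad m=(1+\psi)W.$$
Here $R$ is marginal revenue before waiting costs. The quantity $s$ is the revenue from one more idle vehicle, and $m$ is the marginal cost of a driver. The first order conditions in $\lambda_i$ and $N_i$ are
$$R(q)=T+s,\qquad s=m. \tag{4}$$

**Proposition 1.** *System (4) has at most one solution with nonnegative profit. A solution with positive profit is an equilibrium of the unregulated market.*

In Section 5 we assume that a solution with positive profit exists. We call it the *status quo* and mark its values with a tilde.

**Example:** Any observed fleet and ridership, with fare $p_f$ and pay per trip $p_d$, form a status quo for suitable parameters, provided
$$p_f>\max\{p_d,\,(1+\psi)up_d\}.$$
Choose $N_0$ so that $W=up_d$, and $\alpha M$ so that $s=m$. Then choose a linear $P$ with $P(nq)=p_f+T$ and $D(nq)=n(p_f-s)$. The Manhattan data in [3] have $p_f=17$, $p_d=10.2$ and $u=0.6$. With $\varepsilon=1$, they meet the condition for every $n$.

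## 5. TNC decisions with a pay formula

Let
$$\varphi=a+\frac bn=1-\frac\ell n.$$
At a symmetric profile the formula guarantees the wage $w=p_0u^{1-a-b}$. One more idle vehicle raises its owner's required pay by only $\varphi w$.

**Lemma 1.** *At every symmetric equilibrium there is $\theta\in[0,1]$ such that*
$$R(q)=T+s+\frac yu,\qquad s=(1-\theta)m+\theta\varphi w,\qquad y=\theta(1-\varphi)w. \tag{5}$$
*Moreover, $w\ge W$ if $\theta>0$, and $W\ge w$ if $\theta<1$.*

Comparing (5) with (4) shows two effects of a floor that is just binding. It lowers the marginal cost of a driver, which is the source of the cheap lunch. It also acts as a tax of $y/u$ on each ride. Under the company rule this tax is zero.

### 5.1 An Exact Test for a Cheap Lunch

The formula starts to bind at the level $\tilde p_0=\tilde W\tilde u^{\,a+b-1}$.

**Theorem 1.** *Under Assumption 1, fix $n$ and a formula (2), and let the status quo have utilization $\tilde u$. Consider the inequality*
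$$\ell\,(1+\gamma\varepsilon)<\frac{1+\gamma\tilde u}{1-\tilde u}. \tag{6}$$

*(a) If (6) holds, every level slightly above $\tilde p_0$ has a symmetric equilibrium with a higher wage, more drivers, more rides and a lower total passenger cost than the status quo.*

*(b) If (6) fails, then at every level $p_0>0$, every symmetric equilibrium other than the status quo has strictly fewer rides and a strictly higher total passenger cost. If the reverse inequality is strict, such equilibria exist for some levels.*

**Example:** Take $\gamma=1/2$ and $\varepsilon=1$, as in [3]. Then (6) reads $\tilde u>(3\ell-2)/(3\ell+1)$. The table gives the utilization that a market must exceed.

| | $n=1$ | $n=2$ | $n=3$ | $n=4$ |
|---|---|---|---|---|
| Company rule | 0 | 0 | 0 | 0 |
| Industry rule | 0 | 1/4 | 4/7 | 7/10 |
| Fixed-rate rule | 1/4 | 4/7 | 7/10 | 10/13 |

At Manhattan's utilization of $0.6$, the industry rule can help passengers with up to three equal platforms, and the fixed-rate rule with up to two. For a duopoly with general $\varepsilon$, the industry rule needs $\varepsilon<4.5$ and the fixed-rate rule needs $\varepsilon<1.25$. New York's platforms differ greatly in size, so these figures are an illustration rather than a forecast.

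**Discussion:** The demand curve affects how far ridership moves but, given $\tilde u$, not in which direction. High utilization favors a cheap lunch because idle vehicles are then scarce, and each new one shortens pickups a great deal. Elastic supply and numerous platforms work against it, because they leave little labor market power to correct while the tax on rides remains.

Part (b) is global. A market that fails the test cannot gain rides from a larger floor, even one that causes lockouts.

### 5.2 Comparison at a Given Wage

**Theorem 2.** *Under Assumption 1, let a symmetric equilibrium of any formula (2) pay drivers the wage $\omega$. Then every symmetric equilibrium of the company rule with level $\omega$ and the same $n$ has at least as many rides. It has strictly more if $\ell>0$ and the first equilibrium is not the status quo.*

The theorem ranks outcomes for passengers. It does not rank total driver hours.

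## 6. TNC decisions with the industry rule and abundant drivers

We now compare the industry and company rules at a common level $p_0=w$.

**Assumption 2.** $W(\bar R/w)<w$, where $\bar R=\sup_\Lambda\Lambda P(\Lambda)$.

In words, the floor attracts more drivers than fare revenue could ever pay. Equilibrium profits are nonnegative, so $wN\le\bar R$ and hence $W(N)<w$. Every symmetric equilibrium is therefore a *lockout equilibrium*, meaning one in which every platform locks drivers out.

The idle fleet that minimizes $xT(I)+wI$ for $x$ rides, and the resulting waiting cost, are
$$J_w(x)=\left(\frac{\gamma\alpha Mx}{w}\right)^{1/(1+\gamma)},\qquad \tau_w(x)=T(J_w(x)).$$
With $\delta=\gamma/(1+\gamma)$, they satisfy
$$\frac{wJ_w(x)}x=\gamma\tau_w(x),\qquad \tau_w(x)=\text{const}\cdot(w/x)^{\delta}. \tag{7}$$
We drop the subscript when it is $w$.

Under the company rule, a platform with a lockout keeps $J(\lambda_i)$ idle vehicles. Its idle and waiting costs per trip fall with its size, as Lyft claimed. Under the industry rule its profit is
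$$\lambda_i\Big[P(\Lambda)-w-T(I_i)-\frac w\Lambda\sum_jI_j\Big]. \tag{8}$$
The maximizing $I_i$ is now $J(\Lambda)$, whatever the platform's share. A small platform gains less from an idle vehicle, but it pays less for one in the same proportion.

A monopolist serving $\Lambda$ rides at wage $w$ earns
$$\Pi(\Lambda)=\Lambda\,[P(\Lambda)-w-\tau(\Lambda)]-wJ(\Lambda).$$
Suppose its maximum $\Pi_1$ is positive. The maximizer $\Lambda_1$ is then unique (Appendix E). Define
$$\bar n=1+\frac{\Pi_1}{wJ(\Lambda_1)}.$$
Thus $\bar n-1$ is the number of additional idle fleets that the monopoly rent could pay for.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $\Pi_1>0$ and $n\ge2$. The industry rule has a lockout equilibrium if and only if $n\le\bar n$, and it then has a symmetric one. Every lockout equilibrium has the following properties.*

*(a) Total ridership is the unique solution $\Lambda_n\in[\Lambda_1,\lambda_0)$ of*
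$$P(\Lambda)-\frac{D(\Lambda)}n=w+\big(1+(n-1)\gamma\big)\tau(\Lambda). \tag{9}$$

*(b) Each platform keeps $J(\Lambda_n)$ idle vehicles. All have the same pickup time, fare and profit per trip. Market shares are equal if $n<\bar n$.*

*(c) Total profit is at most $(\bar n-n)\,wJ(\Lambda_1)$, and*
$$1\le\frac{\Lambda_n}{\Lambda_1}\le\left(\frac{\bar n-1}{n-1}\right)^{1+\gamma}.$$

At $n=\bar n$, passengers face exactly the monopoly fare and pickup time. The entire monopoly rent is paid to additional idle drivers.

**Example:** Let $P(\Lambda)=11-4\Lambda$, $T(I)=2/\sqrt I$ and $w=1$. Then $\Lambda_1=J(\Lambda_1)=1$, $\Pi_1=3$ and $\bar n=4$. The symmetric equilibria are as follows.

| | $n=1$ | $n=2$ | $n=3$ | $n=4$ |
|---|---|---|---|---|
| Rides, company rule | 1 | 1.28 | 1.39 | 1.44 |
| Rides, industry rule | 1 | 1.20 | 1.16 | 1 |
| Idle vehicles, company rule | 1 | 1.5 | 1.8 | 2.0 |
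| Idle vehicles, industry rule | 1 | 2.3 | 3.3 | 4 |

A monopolist's idle fleet is a vanishing fraction of its vehicles in a large market, so one might expect the two rules to agree there. Entry prevents this. By *free entry* we mean a symmetric equilibrium with the largest $n$ for which one exists.

**Corollary 1.** *Fix $F_p$, $T$ and $w>0$ with $F_p(w)<1$. Let $\lambda_0\to\infty$, with Assumptions 1 and 2 holding throughout. Under free entry, the total passenger cost converges to*

- *$w$, under the company rule;*
- *the monopoly price $\arg\max_c\,(c-w)(1-F_p(c))$, under the industry rule.*

*For uniform $F_p$, the industry rule delivers in the limit half the rides and a quarter of the passenger surplus of the company rule.*

## 7. Conclusion

Two formulas that guarantee drivers the same wage can have opposite effects on passengers. In our model, the cheap lunch of [3] survives competition when each platform's pay is tied to its own utilization. With an industry or fixed rate, it survives exactly when (6) holds. A regulator can apply this test without estimating passenger demand.

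The analysis supports Lyft's claim that company rates reward size, and it shows the cost of the natural remedy. Theorems 1 and 2 concern symmetric equilibria with a fixed number of platforms. We have not treated platforms with different technologies, price-setting competition, or lagged measurement of utilization.

## Appendix

Write $k=1+\gamma$ and $\eta=1/\varepsilon$, so that $\eta\ge\psi$. Since $D$ is nondecreasing, $qR'(q)\le-D(nq)$. Integrating gives
$$R(q)\le R(q_0)-D(nq_0)\log(q/q_0)\qquad\text{for }q\ge q_0. \tag{10}$$

### A: Proof of Proposition 1

The following lemma is also the main step in Theorem 1.

**Lemma 2.** *Let $(\tilde q,\tilde I)$ solve (4) with nonnegative profit. Put $\tilde D=D(n\tilde q)$ and*
$$\Delta=\eta+k+k\tilde r,\qquad \kappa^*=\frac{1+k\tilde r}{\Delta}\in(0,1),\qquad \sigma=\tilde D+\frac{\tilde s}{\Delta}\Big[\eta(2+k\tilde r)-\frac1{\tilde u}\Big].$$
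*Then $\sigma>0$. Moreover, every $(q,I)\ne(\tilde q,\tilde I)$ satisfying*
$$R(q)\ \ge\ G(q,I):=T+s+\kappa^*\,\frac{m-s}{u} \tag{11}$$
*has $q<\tilde q$.*

*Proof.* **Sign of $\sigma$:** We omit tildes in this step. By (4) and $1/u=1+1/r$, profit per trip is
$$P-T-\frac Wu=\frac Dn-W\Big(\frac1r-\psi\Big)\ge0.$$
As $D>0$, it follows that $D\ge W(1/r-\psi)$. The quantity
$$\sigma\Delta=D(\eta+k+kr)+(1+\psi)W\big[\eta(2+kr)-1-1/r\big]$$
is increasing in $\eta$ and $k$. Replace $\eta$ by $\psi$ and $k$ by $1$, and then use the bound on $D$:
$$\frac{\sigma\Delta}{W}\ge\Big(\frac1r-\psi\Big)(1+\psi+r)+(1+\psi)\Big[\psi(2+r)-1-\frac1r\Big]=\psi^2(1+r)>0.$$

**Convexity of $G$:** Since $s/u=s+\gamma T$,
$$G=(1-\kappa^*\gamma)\,T+(1-\kappa^*)\,s+\kappa^*\,\frac{mv}q.$$
The coefficients are positive because $\gamma\le1$. The three terms are positive multiples of $I^{-\gamma}$, $qI^{-k}$ and $(q+I)^{1+\eta}/q$. Each is the exponential of a convex function of $(\log q,\log I)$. Hence $G$ is convex in these variables, and strictly convex in $\log I$.

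At $(\tilde q,\tilde I)$ we have $s=m$ and $\gamma T=s/r$. There $G=R(\tilde q)$, and
$$
\begin{aligned}
I\,\partial_IG&=\frac{\tilde s}{\tilde r}\big[\kappa^*\Delta-(1+k\tilde r)\big]=0,\\
q\,\partial_qG&=\tilde s\,\big[1-\kappa^*+\kappa^*(\eta-1/\tilde r)\big]=\sigma-\tilde D.
\end{aligned}
$$

**Conclusion:** Suppose (11) holds with $x=\log(q/\tilde q)\ge0$. By (10) and convexity,
$$R(\tilde q)-\tilde Dx\ \ge\ R(q)\ \ge\ G(q,I)\ \ge\ R(\tilde q)+(\sigma-\tilde D)x.$$
So $x=0$ and $G(\tilde q,I)=G(\tilde q,\tilde I)$. Strict convexity gives $I=\tilde I$. ∎

**Uniqueness:** Every solution of (4) satisfies (11) with equality, whatever the value of $\kappa^*$. If two distinct solutions had nonnegative profit, Lemma 2 would give each fewer rides than the other.

**Optimality:** Fix the rivals' totals $\Lambda_-$ and $N_-$, and put $\xi=\log\lambda_i$, $\zeta=\log I_i$. Then $\pi_i^0=e^\xi h$, where
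$$h=P(e^\xi+\Lambda_-)-T(e^\zeta)-W(e^\xi+e^\zeta+N_-)\,(1+e^{\zeta-\xi}).$$
The first term is concave, because $P$ is concave and decreasing in $\log\Lambda$ and $\log\Lambda$ is convex in $\xi$. The two subtracted terms are exponentials of convex functions. So $h$ is concave, and $\log\pi_i^0=\xi+\log h$ is concave on the convex set $\{h>0\}$.

At a critical point with $h>0$ we have $\nabla h=(-h,0)$, and therefore
$$\nabla^2\log\pi_i^0=\frac{\nabla^2h}h-\frac{\nabla h\,\nabla h^{\top}}{h^2}\ \preceq\ \operatorname{diag}\Big(-1,\,-\frac{\gamma^2T}h\Big)\prec0. \tag{12}$$
Such a point is the unique best response. ∎

### B: Proof of Lemma 1

Use the variables $(\lambda_i,N_i)$. At a local maximum of the minimum of two smooth functions, some convex combination of the gradients of the active functions vanishes. Otherwise one direction would increase all the active functions. Thus
$$(1-\theta)\nabla\pi_i^0+\theta\nabla\pi_i^1=0,$$
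with $\theta>0$ only if $\pi_i^1\le\pi_i^0$, and $\theta<1$ only if $\pi_i^0\le\pi_i^1$.

At a symmetric profile, revenue has gradient $(R-T-s,\ s)$. The market wage bill equals $Wv$ and has gradient $(0,m)$. The formula bill $p_0\lambda_i^{1-a}N_i^a\Lambda^{-b}N^b$ equals $wv$ and has gradient $((1-\varphi)w/u,\ \varphi w)$. Substitution gives (5). ∎

### C: Proof of Theorem 1

Take $\kappa^*$ from Lemma 2 at the status quo, and let
$$\kappa=\frac{1-\varphi}{1+\psi-\varphi}\in[0,1).$$
Then
$$\frac\kappa{1-\kappa}=\ell\varepsilon,\qquad \frac{\kappa^*}{1-\kappa^*}=\frac{1+k\tilde r}{\eta+\gamma},\qquad 1+k\tilde r=\frac{1+\gamma\tilde u}{1-\tilde u}.$$
So (6) is equivalent to $\kappa<\kappa^*$.

**No gain at any level when $\kappa\ge\kappa^*$:** Take any symmetric equilibrium. By Lemma 1, $m\le(1+\psi)w$ whenever $\theta>0$. Hence
$$m-s=\theta(m-\varphi w)\le\theta(1+\psi-\varphi)w,$$
which gives $y\ge\kappa(m-s)$. Also $y\ge0$. Since $0<\kappa^*\le\kappa$, these two inequalities give $y\ge\kappa^*(m-s)$. Now (5) implies (11).

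By Lemma 2, either $q<\tilde q$ or $(q,I)=(\tilde q,\tilde I)$. In the second case $y=0$. As $\varphi<1$, this forces $\theta=0$ and $W\ge w$, so driver pay is also as in the status quo.

**A branch of solutions:** For any formula, set $w=W(nv)$ in (5):
$$R(q)-T-s=\theta\,\frac{(1-\varphi)W}u,\qquad s-m=-\theta\,(1+\psi-\varphi)W. \tag{13}$$
Regard $(q,v)$ as unknown and $\theta$ as a parameter. The status quo solves (13) at $\theta=0$. There, omitting tildes, the Jacobian of the left sides is
$$\begin{pmatrix}-A&B\\B&-C\end{pmatrix},\qquad A=-R'(q)+\frac{s(2+kr)}q,\quad B=\frac{s(1+kr)}q,\quad C=\frac{s\Delta}v.$$
Using $\Delta=\eta+kr/u$ and $-qR'\ge D$, we find
$$AC-B^2=\frac s{qv}\Big\{-qR'(q)\,\Delta+s\Big[\eta(2+kr)-\frac1u\Big]\Big\}\ \ge\ \frac{s\Delta}{qv}\,\sigma>0.$$

The implicit function theorem gives a $C^1$ branch $(q(\theta),v(\theta))$. Let $\beta=(1+\psi-\varphi)W>0$. Since $B/C=\kappa^*/u$, the derivatives at $\theta=0$ are
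$$q'=\frac{\beta\,(\kappa^*-\kappa)}{u\,(A-B^2/C)},\qquad \frac{v'}v=\kappa^*\frac{q'}q+\frac\beta{Cv}. \tag{14}$$

**The branch consists of equilibria:** Put $d=1-a-b$, and choose the level $p_0(\theta)=W(nv)\,u^{-d}$ along the branch. Then $\pi_i^0=\pi_i^1$ at the branch point. Let $z(\theta)$ denote that point in the coordinates $(\xi,\zeta)$, and fix all rivals at $z(\theta)$.

By (12), at $\theta=0$ the function $\pi_i^0$ has a negative definite Hessian on a small closed disc $\mathcal B$ centered at $z(0)$. By continuity, for small $\theta>0$ the point $z(\theta)$ is interior to $\mathcal B$ and two facts hold.

1. The function $L=(1-\theta)\pi_i^0+\theta\pi_i^1$ is concave on $\mathcal B$.
2. The value $\pi_i^0(z(\theta))$ is positive and exceeds every value of $\pi_i^0$ on $\partial\mathcal B$.

By (13), $z(\theta)$ is a critical point of $L$, so it maximizes $L$ on $\mathcal B$. Profit is at most $L$, with equality at $z(\theta)$. Hence no deviation inside $\mathcal B$ is profitable.

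By Appendix A, the set $\{\pi_i^0\ge\pi_i^0(z(\theta))\}$ is convex. It contains $z(\theta)$ and misses $\partial\mathcal B$, so it lies inside $\mathcal B$. Profit is at most $\pi_i^0$, so no deviation outside $\mathcal B$ is profitable either. Shutting down earns less as well. Thus $z(\theta)$ is an equilibrium.

**Direction of the branch:** If $\kappa>\kappa^*$, then $q'<0$ by (14). This completes part (b).

If $\kappa<\kappa^*$, then $q'>0$ and $v'>0$. Rides, drivers and the wage $W(nv)$ rise, and the total cost $P(nq)$ falls. It remains to check that the level rises. Since $1-\varphi\ge d$ and $\psi\le\eta$, we have $\kappa^*>\kappa\ge d/(\eta+d)$. Therefore
$$\frac{p_0'}{p_0}=(\eta+d)\frac{v'}v-d\,\frac{q'}q>\big[(\eta+d)\kappa^*-d\big]\frac{q'}q>0.$$
So the branch covers all levels slightly above $\tilde p_0$, which proves part (a). ∎

### D: Proof of Theorem 2

Let $(q,v)$ be the first equilibrium, so that $\omega=\max\{w,W(nv)\}$. Let $(q^\circ,v^\circ)$ be the company-rule equilibrium. We show that $q\le q^\circ$, strictly if $y>0$. This suffices: if $\ell>0$ and $y=0$, then $\theta=0$, and the first equilibrium is the status quo by Proposition 1.

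**Case 1: $W(nv^\circ)\ge\omega$.** Then $v^\circ\ge v$. The function $H(q,v)=R(q)-T-s$ is strictly decreasing in $q$ and increasing in $v$. By (5), $H(q,v)=y/u$ and $H(q^\circ,v^\circ)=0$. If $q\ge q^\circ$, then
$$0\le y/u=H(q,v)\le H(q^\circ,v)\le H(q^\circ,v^\circ)=0.$$
This forces $q=q^\circ$ and $y=0$.

**Case 2: $W(nv^\circ)<\omega$.** Then $\theta^\circ=1$ and $s^\circ=\omega$. With $\tau^\circ=\tau_\omega(q^\circ)$, condition (5) gives $R(q^\circ)=\omega+\tau^\circ$. Profit per trip is $D(nq^\circ)/n-\gamma\tau^\circ\ge0$, so $D(nq^\circ)>\delta\tau^\circ$. By (7), $\tau_\omega(x)\ge\tau^\circ[1-\delta\log(x/q^\circ)]$. Together with (10), this yields
$$R(x)<\omega+\tau_\omega(x)\qquad\text{for all }x>q^\circ. \tag{15}$$

In the first equilibrium, Lemma 1 gives $s+y=(1-\theta)m+\theta w\ge\omega$. The definition of $s$ gives $T=\tau_s(q)$ and $I/q=\gamma T/s$. Using (5), (7) and the inequality $(1+t)^\delta\le1+\gamma t$ for $t\ge0$, we get
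$$R(q)=s+y+T\Big(1+\frac{\gamma y}s\Big)\ \ge\ s+y+\tau_{s+y}(q)\ \ge\ \omega+\tau_\omega(q).$$
By (15), $q\le q^\circ$. If $y>0$, the first inequality is strict, which excludes $q=q^\circ$. ∎

### E: Proof of Theorem 3

By (7), $\Pi(\Lambda)/\Lambda=P-w-(1+\gamma)\tau$. This is strictly concave in $\log\Lambda$. It is negative near $\lambda_0$, and also near $0$, where $P$ grows at most logarithmically. Thus $\log\Pi$ is strictly concave in $\log\Lambda$ on the interval where $\Pi>0$, and $\Lambda_1$ exists and is unique.

Define
$$h(\Lambda)=P-w-(1+n\gamma)\tau,\qquad g(\Lambda)=D-n\gamma\tau.$$
Direct computation from (7) gives
$$\Lambda h=\Pi-(n-1)wJ,\qquad \Pi'=h-g,\qquad \Lambda h'=-g-(n-1)\delta\tau. \tag{16}$$
The function $g$ is strictly increasing, and (9) is the equation $nh=g$.

**Necessity:** Near a lockout equilibrium, each platform's profit is (8). The condition in $I_i$ gives $I_i=J(\Lambda)$. All platforms therefore have the same pickup time and fare, and the same profit per trip $h(\Lambda)\ge0$. The condition in $\lambda_i$ is
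$$h=\frac{\lambda_i}\Lambda\,g. \tag{17}$$
Summing over $i$ gives $nh=g$.

By (16), $\Pi(\Lambda)>0$ and $\Pi'(\Lambda)=-(n-1)h\le0$. Hence $\Lambda\ge\Lambda_1$, and
$$(n-1)wJ(\Lambda_1)\le(n-1)wJ(\Lambda)\le\Pi(\Lambda)\le\Pi_1=(\bar n-1)wJ(\Lambda_1).$$
This proves $n\le\bar n$. Since $J$ is proportional to $\Lambda^{1/(1+\gamma)}$, it also proves the ridership bounds in (c). The profit bound follows from the first identity in (16).

**Solution of (9):** Let $n\le\bar n$. By (16), $g(\Lambda_1)=h(\Lambda_1)\ge0$, strictly if $n<\bar n$. On $[\Lambda_1,\lambda_0)$ we then have $g\ge0$, so $h$ decreases and $nh-g$ strictly decreases. The last function is nonnegative at $\Lambda_1$ and negative near $\lambda_0$. It has exactly one zero $\Lambda_n$, where $h=g/n\ge0$. If $n<\bar n$, then $g(\Lambda_n)>0$, and (17) forces equal shares.

**Existence:** Let every platform choose $q=\Lambda_n/n$ and $I=J(\Lambda_n)$. Profit (8) is nonnegative, so Assumption 2 gives $W(N)<w$ and every platform has a lockout. After any deviation, true profit is at most (8). It therefore suffices to bound (8).

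As a function of $x=\log\Lambda$ and $\zeta=\log I_i$, the bracket in (8) is
$$P(e^x)-w-T(e^\zeta)-w\big(e^\zeta+(n-1)I\big)e^{-x},$$
which is concave. At the proposed profile it has value $h=h(\Lambda_n)$ and gradient $(-g,0)=(-nh,0)$. So it never exceeds $h\,[1-n\log(\Lambda/\Lambda_n)]$.

If the platform deviates to $\lambda_i=tq$, then $\Lambda/\Lambda_n=(n-1+t)/n\ge t^{1/n}$. Its profit is at most $qh\,t(1-\log t)\le qh$. No deviation is profitable. ∎

### F: Proof of Corollary 1

Write $p(x)=F_p^{-1}(1-x)$, so that $P(\Lambda)=p(\Lambda/\lambda_0)$.

**Company rule:** By Assumption 2 and Lemma 1, a symmetric equilibrium satisfies
$$P(\Lambda)-\frac{D(\Lambda)}n=w+\tau(\Lambda/n),\qquad \frac{D(\Lambda)}n\ge\gamma\,\tau(\Lambda/n), \tag{18}$$
where the inequality expresses nonnegative profit. Conversely, a solution with strict inequality is an equilibrium. Indeed, the optimality argument of Appendix A, with the constant $w$ in place of $W$, shows that it maximizes $\pi_i^1$. Assumption 2 shows that profit equals $\pi_i^1$ there.

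Fix $n$. The function $p(x)+xp'(x)/n-w$ is strictly decreasing, and negative near $x=1$. It is positive near $x=0$, because there either $p\to\infty$ with $xp'$ bounded, or $p$ tends to a finite limit above $w$ and $xp'\to0$. Let $x_n$ be its zero.

As $\lambda_0\to\infty$, $\tau(\lambda_0x/n)\to0$ locally uniformly in $x$. So for large $\lambda_0$, (18) has a solution with strict inequality and $\Lambda/\lambda_0\to x_n$. Every fixed $n$ is thus eventually viable.

Any solution of (18) has $P>w$. Hence $D\le K$, where $K$ is the value of $-xp'(x)$ at $x=1-F_p(w)$ and does not depend on $\lambda_0$. It follows that
$$\tau(\lambda_0/n)\le\frac K{\gamma n},\qquad 0<P-w\le\Big(1+\frac1\gamma\Big)\frac Kn.$$
The first bound shows that the free-entry number is finite. That number tends to infinity, so the second bound gives $P\to w$.

**Industry rule:** The case $n=1$ above shows that $\Lambda_1/\lambda_0\to x_1$ and that $\Pi_1/\lambda_0$ has a positive limit. Since $J(\Lambda_1)=O(\lambda_0^{1/(1+\gamma)})$, we get $\bar n\to\infty$.

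By Theorem 3, free entry gives $n=\lfloor\bar n\rfloor$ and $\Lambda_n/\Lambda_1\to1$. The total cost therefore tends to $p(x_1)$. This is the monopoly price, because $x_1$ maximizes $x\,(p(x)-w)$.

For uniform $F_p$, we have $x_1=(1-F_p(w))/2$, and passenger surplus is proportional to the square of ridership. This gives the ratios $1/2$ and $1/4$. ∎
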